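# Poisson Flow Sampling Is Backward Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson flow generative models (PFGM) generate data by following electric field lines, and in experiments they tolerate large steps and inaccurate networks. We prove a stability theorem that holds for every compactly supported data distribution and every latent. The output of the Euler sampler for the normalized field is *exactly* an output of the true flow, started from a nearby latent. In the hyperbolic metric of the augmented space, the two latents differ by a logarithmic multiple of one step length, plus a constant times the accumulated estimation error. The constants are absolute, and no derivative of the true or learned field appears. For data in $[-1,1]^N$ and a fixed terminal height, $\tilde O(\sqrt N/\varepsilon)$ function evaluations give backward error $\varepsilon$. We show that every algorithm needs $\Omega(\sqrt N)$ for this guarantee. The underlying fact is a Schwarz–Pick theorem: the electric field of any positive charge on a hyperplane contracts hyperbolic distances. We also prove backward stability for the diffusion sampler DDIM. The two models differ in conditioning: the Poisson flow obeys a sharp distortion bound that does not depend on the data, and the diffusion ODE obeys no such bound.

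## 1 Introduction

Many generative models turn a latent into a sample by solving an ordinary differential equation (ODE) with a learned vector field [1, 3, 4]. Xu, Liu, Tegmark and Jaakkola [1] obtained such an ODE from electrostatics. They place the data as charges on the hyperplane $z=0$ of $\mathbb R^{N+1}$ and follow the field lines down to it. They found that this sampler needs few function evaluations (NFE), degrades slowly as the step grows, and tolerates a weak network.

The usual analysis of ODE solvers does not account for such behavior. Nearby trajectories must separate in order to reach different modes. Already for two data points, the flow can amplify an error by a factor exponential in $N$ (Section 4.3). Existing guarantees, which concern diffusion models, deal with this by taking a number of steps linear in the dimension, by injecting noise, or by assuming log-concavity.

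We use Wilkinson's notion of *backward error* [8]. We ask how far the latent must move for the computed sample to become exact. This distance turns out to be small for all data, with no smoothness or shape assumption. Our main findings are:

1. **The forward Poisson flow contracts the hyperbolic metric** (Theorem 1).
2. **The Euler sampler is backward stable** (Theorem 2). With hyperbolic step length $\ell$ and direction errors $\theta_k$, the backward error is at most $\ell\,(2+14\Lambda+9\sum_k\theta_k)$. Here $\Lambda$ is the logarithm of the ratio between the initial and final length scales.
3. **The optimal NFE grows as $\sqrt N$, up to logarithms** (Theorem 3). The lower bound covers all adaptive randomized algorithms.
4. **DDIM is also backward stable** (Theorem 4), **but only the Poisson flow has a data-independent condition number** (Proposition 1).

## 2 Background and Related works

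**Poisson field** Let $N\ge2$ and $\mathbb H=\{a=(x,z):x\in\mathbb R^N,\ z>0\}$. The data distribution $p$ is any compactly supported probability measure on the hyperplane $z=0$. It may have atoms or lie on a manifold. Its Poisson field is

$$\mathbf E(a)=\frac1{S_N(1)}\int\frac{a-y}{|a-y|^{N+1}}\,dp(y),$$

where $S_N(1)$ is the area of the unit $N$-sphere. The field is smooth and divergence-free on $\mathbb H$. Its direction is

$$n(a)=\frac{a-m(a)}{|a-m(a)|},\qquad m(a)=\frac{\int y\,|a-y|^{-N-1}dp(y)}{\int|a-y|^{-N-1}dp(y)}.$$

The point $m(a)$ lies in the convex hull of the data. PFGM trains a network to predict $-\sqrt N\,n$. The forward ODE is $\dot a=\mathbf E(a)$. Sampling runs the backward ODE $\dot a=-\mathbf E(a)$, or a positive rescaling of it, from height $z_{\max}$ to height $z_{\min}$. The prior is the radial projection of the uniform distribution on the hemisphere to the plane $z=z_{\max}$.

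**Hyperbolic metric** Let $d$ be the distance on $\mathbb H$ with length element $|da|/z$. We use the standard facts

$$Q(a,b):=\frac{|a-b|^2}{z(a)z(b)}=2\cosh d(a,b)-2,\qquad \Big|\log\frac{z(a)}{z(b)}\Big|\le d(a,b)\le\sqrt{Q(a,b)},$$

and $|a-b|\le(e^{d(a,b)}-1)\,z(a)$. The classical Schwarz–Pick lemma says that holomorphic self-maps of the half-plane do not increase $d$. In their work on free boundaries, Gustafsson and Sakai used this metric and showed that the potential of a charge on a hyperplane is convex in $x$ along hemispheres centered on that hyperplane [12, Proposition 4.12]. Our Lemma 1 is a logarithmic version of that convexity.

**Convergence of ODE samplers** Table 1 lists the closest guarantees. They bound errors in data space, so they neither imply nor follow from ours. The bound of [5] has a version in terms of intrinsic dimension [16], and a $\tilde\Omega(\sqrt N)$ query lower bound is known for sampling with approximate scores [15]. Stability of the exact diffusion flow under changes of the data is studied in [14], and the geometry of its trajectories in [13, 17]. We know of no earlier bound for a deterministic sampler that holds for all bounded data and each individual latent with $o(N)$ steps.

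*Table 1: NFE as a function of dimension and accuracy, with other parameters fixed.*

| | Sampler | Main assumptions | Guarantee | NFE |
|---|---|---|---|---|
| [5] | deterministic | bounded data; accurate score and Jacobian | total variation | $\tilde O(N/\varepsilon)$ |
| [6] | with stochastic corrector | Lipschitz, accurate scores | total variation | $\tilde O(\sqrt N/\varepsilon)$ |
| [7] | deterministic | smooth, strongly log-concave data | Wasserstein | $\tilde O(\sqrt N/\varepsilon)$ |
| Theorems 3, 4 | deterministic | data in $[-1,1]^N$; field accurate at the iterates | backward error | $\tilde O(\sqrt N/\varepsilon)$ |

**Backward error and gradient flows** Replacing a computed orbit by a nearby true orbit is called shadowing in dynamics [9]. Our proofs adapt the error estimates of Nochetto, Savaré and Verdi [10] for the implicit Euler scheme of a convex gradient flow. We also use the interpolation of squared distances from [11, Chapter 4]. Those theorems do not apply directly, because the Poisson flow is a gradient flow in the Euclidean metric and a contraction in a different one.

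## 3 Backward Stability of Poisson Flows

We first identify the geometry in which the exact flow is stable (Section 3.1). We then treat finite steps along an inexact field (Section 3.2).

### 3.1 The additional dimension makes the flow a contraction

**Theorem 1.** *For every data distribution $p$:*

*(a) If $a(t)$ and $b(t)$ solve the forward ODE, then $d(a(t),b(t))$ is nonincreasing.*

*(b) If the time-$t$ map $\Phi$ of the backward ODE sends $a$ to $b$, then for every $w\in\mathbb R^{N+1}$,*

$$\frac{z(b)}{z(a)}\,|w|\ \le\ |D\Phi(a)\,w|\ \le\ \Big(\frac{z(a)}{z(b)}\Big)^{N}|w|.$$

*Proof sketch.* A dilation about a point of the hyperplane is a hyperbolic isometry. A single charge dilates nearby points faster than distant ones, which decreases $Q$. This property survives summation over charges, and gives (a) and the lower bound in (b). By Gauss's law the singular values of $D\Phi$ have product one, which gives the upper bound. The formal proof is in Appendix A.1. ∎

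### 3.2 Following the learned normalized field

Consider the Euler method with steps proportional to the height:

$$a_{k+1}=a_k-\ell\,z_k\,\hat n_k,\qquad z_k=z(a_k),\qquad k=0,\dots,K-1.\tag{1}$$

Here $\hat n_k$ is the unit vector supplied by the network, and $\theta_k=|\hat n_k-n(a_k)|$ is its error. The errors may be adversarial. Each step has the same direction as the Euler update of [1], and hyperbolic length about $\ell$.

We call $o\in\mathbb H$ an **$\varepsilon$-exact sample for the latent $a_0$** if the true backward ODE passes through $o$ when started at some $b$ with $d(a_0,b)\le\varepsilon$. For $a_0$ at height $z_{\max}$, this forces $|b-a_0|\le(e^\varepsilon-1)z_{\max}$. A typical latent has norm of order $\sqrt N z_{\max}$, so for $\varepsilon\le1$ the relative perturbation is $O(\varepsilon/\sqrt N)$.

**Theorem 2.** *Let $p$ be any data distribution and $a_0\in\mathbb H$ any latent. Suppose that $0<\ell\le1/10$, that $\theta_k\le1$ for all $k$, and that $z_K\le z_0$. Put $\varrho=\max_{y\in\operatorname{supp}p}|a_0-y|$. Then $a_K$ is an $\varepsilon$-exact sample for $a_0$, with*

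$$\varepsilon=\ell\,\Big(2+14\log\frac{\varrho}{z_K}+9\sum_{k<K}\theta_k\Big).\tag{2}$$

*Proof sketch.* Read from $a_K$ to $a_0$, the iteration (1) is an implicit scheme for the forward flow. We follow the true field line upward from $a_K$, at a speed chosen to keep it near the iterates.

Let $F$ be the logarithm of the potential, divided by $N-1$. A step adds to the error mainly when it gains more in $F$ than the gradient predicted. By a convexity property of $F$, such an excess forces $|\nabla F|$ to grow by nearly the same factor. Since $|\nabla F|\le1/z$, the excesses have a logarithmic total. The formal proof is in Appendix A.2. ∎

The discretization term in (2) contains neither the dimension nor the number of steps. The theorem also holds, with the same constants, for PFGM++ [2] with any finite number $D\ge1$ of additional dimensions. One replaces the exponents $N\pm1$ by $N+D$ and $N+D-2$ in the definitions of $m$ and $F$ and in the proof.

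## 4 Generative Modeling with Few Evaluations

We now determine the NFE needed for $\varepsilon$-exact samples (Section 4.1). We then prove the analogous upper bound for diffusion (Section 4.2) and compare the conditioning of the two flows (Section 4.3).

### 4.1 The optimal dependence on dimension

**Theorem 3.** *(a) Suppose that the data lie in $\{|y|\le R\}$ and that $z(a_0)=z_{\max}>z_{\min}$. For $0<\varepsilon\le1$, put*

$$\mathcal L=2\Big(\frac{|a_0|}{z_{\max}}+\frac R{z_{\min}}\Big)\Big(1+\log\frac{z_{\max}}{z_{\min}}\Big),\qquad \ell=\frac{\varepsilon}{4+28\log\big(2(|a_0|+R)/z_{\min}\big)}.$$

*If every $\theta_k\le\varepsilon/(18\mathcal L)$, then the sampler (1) reaches $\{z\le z_{\min}\}$ within $\mathcal L/\ell$ steps. Its first iterate there is an $\varepsilon$-exact sample for $a_0$.*

*(b) Let $z_{\max}\ge1$, $z_{\min}\le1/4$ and $a_0=z_{\max}(1,\dots,1)$, and let $N$ exceed an absolute constant. Consider an adaptive randomized algorithm that makes at most $K$ queries to an oracle for $n$ with error at most $2^{-N}$. Suppose that for every $p$ on $[-1,1]^N$ and every such oracle, it returns a $\frac12$-exact sample for $a_0$ of height at most $z_{\min}$ with probability at least $\frac12$. Then $K\ge\sqrt N/200$.*

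*Proof sketch.* For (a), convexity of the ball bounds the slope of the computed path, so every step loses a definite fraction of its height. For (b), a small charge hidden under the path captures all nearby field lines. It is invisible outside a slab of constant width, and there is room for order $\sqrt N$ disjoint slabs. See Appendix A.3. ∎

For image data take $R=\sqrt N$. Under the prior, $z_{\max}/|a_0|$ is the height of a uniform point on the unit hemisphere, whose density is at most $\sqrt N$. Hence $|a_0|\le A\sqrt Nz_{\max}$ with probability at least $1-1/A$. The norm clipping used in [1] enforces a bound of this form. For fixed $A$, $z_{\min}$ and $z_{\max}$, part (a) gives

$$\mathrm{NFE}=O\big(\sqrt N\log N/\varepsilon\big).$$

Letting $z_{\max}$ grow polynomially in $N$ costs one more logarithm. By part (b), no higher-order or adaptive solver can improve the power of $N$.

Since the guarantee holds for each latent, it also constrains the generated distribution. The probability of generating a point in a set $S$ is at most the probability that the latent lies within $\varepsilon$ of a true field line through $S$.

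### 4.2 Backward stability of DDIM

For diffusion, let $m(x,\sigma)$ be the conditional mean of $y\sim p$ given $y+\sigma g=x$, where $g$ is standard Gaussian. The variance-exploding ODE [3] is $dx/d\sigma=(x-m(x,\sigma))/\sigma$. Its Euler discretization is DDIM [4]:

$$x_{k+1}=\hat m_k+\frac{\sigma_{k+1}}{\sigma_k}(x_k-\hat m_k),\qquad \hat m_k=m(x_k,\sigma_k)+e_k.$$

**Theorem 4.** *Suppose that the data and the estimates $\hat m_k$ lie in $\{|y|\le R\}$, and that $\sigma_{k+1}=\sigma_k/(1+h)$ with $0<h\le1$. For every $x_0$, the exact solution with $x(\sigma_K)=x_K$ satisfies*

$$\frac{|x(\sigma_0)-x_0|}{\sigma_0}\le4h\Big(\frac{|x_0|}{\sigma_0}+\frac R{\sigma_K}\Big)+3h\sum_{k<K}\frac{|e_k|}{\sigma_k}.$$

The left side is the Euclidean perturbation of the standard Gaussian latent $x_0/\sigma_0$. For $R=\sqrt N$, a typical latent and fixed $\sigma_K$, the first term is at most $\varepsilon$ with $O(\sqrt N\log(\sigma_0/\sigma_K)/\varepsilon)$ steps. The proof is in Appendix A.4.

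### 4.3 Failure of data-independent conditioning for diffusion

Both samplers are therefore backward stable. How much a backward error changes the sample depends on the conditioning of the exact flow, and here the models differ.

**Proposition 1.** *(a) In Theorem 2, put $J=(z_0/z_K)^{N+1}$. If $3J\varepsilon\le1/(2N+2)$, then $a_K$ is within hyperbolic distance $3J\varepsilon$ of the true trajectory of $a_0$ itself.*

*(b) For all heights $z(a)>z(b)$, both bounds in Theorem 1(b) are sharp.*

*(c) For $p=\frac12(\delta_{R\mathbf e_1}+\delta_{-R\mathbf e_1})$, the diffusion flow from noise level $\sigma_0$ to $\sigma<\sigma_0$ stretches $\mathbf e_1$ at $x=0$ by the factor*

$$\frac\sigma{\sigma_0}\exp\Big(\frac{R^2}2\big(\sigma^{-2}-\sigma_0^{-2}\big)\Big).$$

In a given dimension, the worst-case amplification of the Poisson flow is thus polynomial in the inverse terminal height, uniformly over all data. For diffusion it is exponential in $R^2/\sigma^2$.

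Stopping the Poisson flow at a fixed height instead of a fixed time preserves this contrast. It composes $D\Phi$ with the projection along $n(b)$ onto the horizontal plane, whose norm is $|b-m(b)|/z(b)\le(|b|+R)/z(b)$.

## 5 Conclusion

The augmented space of PFGM carries a metric in which every Poisson flow is a contraction. As a result, discretization and estimation errors amount to a small change of the latent, whatever the data. This determines the number of evaluations needed for $\varepsilon$-exact sampling, as a function of dimension, up to logarithms. Together with Gauss's law it also gives a sharp data-independent condition number, which the diffusion ODE lacks. Appendix B describes what remains open.

## References

[1] Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. NeurIPS, 2022. arXiv:2209.11178.

[2] Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark, T. Jaakkola. PFGM++: Unlocking the potential of physics-inspired generative models. ICML, 2023.

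[3] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[4] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[5] G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

[6] S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. NeurIPS, 2023.

[7] X. Gao, L. Zhu. Convergence analysis for general probability flow ODEs of diffusion models in Wasserstein distances. AISTATS, 2025.

[8] J. H. Wilkinson. *Rounding Errors in Algebraic Processes.* Prentice-Hall, 1963.

[9] S. Hammel, J. Yorke, C. Grebogi. Do numerical orbits of chaotic dynamical processes represent true orbits? *J. Complexity* 3, 1987.

[10] R. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.

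[11] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

[12] B. Gustafsson, M. Sakai. On the curvature of some free boundaries in higher dimensions. arXiv:1112.4673.

[13] Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.

[14] S. Chewi, A.-A. Pooladian, M. S. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154.

[15] Z. Xun, E. Price. Query lower bounds for diffusion sampling. Preprint, 2026.

[16] J. Liang, Z. Huang, Y. Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. COLT, 2025.

[17] F. Permenter, C. Yuan. Interpreting and improving diffusion models from an optimization perspective. ICML, 2024.

# Appendix

## A Proofs

### A.1 Formal Proof of Theorem 1

Fix $a\in\mathbb H$ and a point $y$ of the hyperplane. The derivative of $Q(a,\cdot)$ at $b$ in the direction $b-y$ is

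$$\frac{2\langle b-a,b-y\rangle-|a-b|^2}{z(a)z(b)}=\frac{|b-y|^2-|a-y|^2}{z(a)z(b)}.\tag{3}$$

Apply this to both arguments of $Q$ and integrate over $y$. Along the forward ODE,

$$\frac{d}{dt}Q(a,b)=\int\frac{\big(|a-y|^2-|b-y|^2\big)\big(|a-y|^{-N-1}-|b-y|^{-N-1}\big)}{S_N(1)\,z(a)z(b)}\,dp(y)\le0,$$

because the two factors in the numerator have opposite signs. This proves (a).

Forward solutions exist for all time, since $z$ increases and $|\mathbf E|\le z^{-N}/S_N(1)$. The forward time-$t$ map is therefore a diffeomorphism of $\mathbb H$ onto an open subset, with inverse $\Phi$. By (a),

$$\frac{|D\Phi(a)w|}{z(b)}\ge\frac{|w|}{z(a)}.$$

So all $N+1$ singular values of $D\Phi(a)$ are at least $z(b)/z(a)$. Their product is one because $\nabla\cdot\mathbf E=0$. Hence the largest is at most $(z(a)/z(b))^N$. ∎

### A.2 Formal Proof of Theorem 2

Define

$$F(a)=\frac1{N-1}\log\int|a-y|^{1-N}dp(y).$$

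Let $\pi_a$ be the probability measure proportional to $|a-y|^{1-N}dp(y)$, and put $c(a)=\int|a-y|^{-2}d\pi_a$. Then

$$V(a):=-\nabla F(a)=\int\frac{a-y}{|a-y|^2}\,d\pi_a(y)=c(a)\,(a-m(a)).$$

This is a positive multiple of $\mathbf E$, and

$$c(a)\,z(a)\le|V(a)|\le1/z(a).\tag{4}$$

**Lemma 1.** *For all $a,b\in\mathbb H$,*

$$F(b)-F(a)\ge\frac{c(a)}2\big(|a-m(a)|^2-|b-m(a)|^2\big).$$

*Proof.* Put $X(y)=|b-y|^2/|a-y|^2$. Jensen's inequality and $-\log X\ge1-X$ give

$$F(b)-F(a)=\frac1{N-1}\log\int X^{-\frac{N-1}2}d\pi_a\ge\frac12\int\frac{|a-y|^2-|b-y|^2}{|a-y|^2}\,d\pi_a.$$

The numerator is affine in $y$. The measure $|a-y|^{-2}d\pi_a$ has mass $c(a)$ and barycenter $m(a)$. ∎

For $0\le k\le K$ write

$$m_k=m(a_k),\quad r_k=|a_k-m_k|,\quad v_k=|V(a_k)|=c(a_k)r_k,\quad s_k=\ell z_k,\quad h_k=s_k/r_k.$$

Note that $h_k$ is $\ell$ times the $z$-component of $n(a_k)$, so $0<h_k\le\ell$. Also put

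$$\Theta=\sum_{k<K}\theta_k,\qquad L=\log\frac{z_0}{z_K},\qquad\Lambda=\log\frac\varrho{z_K}\ge L,\qquad\ell'=\frac\ell{1-\ell}\le\frac19.$$

From (1) we have $z_{k+1}\ge(1-\ell)z_k$ and $|z_{k+1}/z_k-(1-h_k)|\le\ell\theta_k$. Hence $\log(z_k/z_{k+1})\ge h_k-\ell\theta_k$, and

$$\sum_{k<K}h_k\le L+\ell\Theta.\tag{5}$$

We compare the gain in $F$ over a step with its first-order prediction:

$$G_k=\frac{F(a_{k+1})-F(a_k)}{s_kv_k},\qquad g_k=\max(\log G_k,0)+2h_k+2\ell\theta_k.$$

**Lemma 2.** *Each $G_k$ is positive, and $\sum_{k<K}g_k\le2\Lambda+3L+\ell+(1+6\ell)\Theta$.*

*Proof.* Apply Lemma 1 at $a_k$ with $b=a_{k+1}$. Since $\langle n(a_k),\hat n_k\rangle=1-\theta_k^2/2$, we get

$$G_k\ge1-\tfrac12(\theta_k^2+h_k)\ge0.45.$$

Therefore $\log G_k\ge-(\theta_k+h_k)$, and so $\max(\log G_k,0)\le\log G_k+\theta_k+h_k$.

Next apply Lemma 1 at $a_{k+1}$ with $b=a_k$, and use $|a_k-m_{k+1}|\le r_{k+1}+s_k$. This gives

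$$G_k\le\frac{v_{k+1}}{v_k}\Big(1+\frac{s_k}{2r_{k+1}}\Big)\le\frac{v_{k+1}}{v_k}(1+h_{k+1}).$$

Taking logarithms and summing,

$$\sum_{k<K}g_k\le\log\frac{v_K}{v_0}+4\sum_{k<K}h_k+\ell+(1+2\ell)\Theta.$$

By (4), $v_K\le1/z_K$ and $v_0\ge z_0/\varrho^2$. So $\log(v_K/v_0)\le2\Lambda-L$, and (5) finishes the proof. ∎

**Lemma 3.** *For any $b_{k+1}\in\mathbb H$ there is a point $b_k$ on its forward trajectory such that, with $d_j=d(a_j,b_j)$ and $\zeta_k=\log\big(z(b_k)/z(b_{k+1})\big)\ge0$,*

$$d_k\le\max(d_{k+1},\ell')+\ell'\,(2g_k+\zeta_k+4\theta_k).$$

*Proof.* Let $a^*=a_k-s_kn(a_k)=(1-h_k)a_k+h_km_k$ be the step taken with the true field. Its height is $z^*=(1-h_k)z_k$. From $d\le\sqrt Q$,

$$d(a_k,a_{k+1})\le\ell',\qquad d(a_k,a^*)\le\ell',\qquad d(a^*,a_{k+1})\le\ell'\theta_k.\tag{6}$$

If $g_k>1$, take $b_k=b_{k+1}$ and use the triangle inequality. Assume from now on that $g_k\le1$.

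*Step 1: two inequalities.* For any $b\in\mathbb H$,

$$|a^*-b|^2=(1-h_k)|a_k-b|^2+h_k|m_k-b|^2-h_k(1-h_k)r_k^2.$$

Together with Lemma 1 at $a_k$, this yields

$$Q(a_k,b)-Q(a^*,b)=\frac{h_k(r_k^2-|b-m_k|^2)-s_k^2}{z^*z(b)}\le\frac{2(s_k/v_k)\big(F(b)-F(a_k)\big)-s_k^2}{z^*z(b)}.\tag{7}$$

If $a$ is fixed and $\dot b=\omega V(b)$ with $\omega\ge0$, then (3) and Lemma 1 at $b$ give

$$\frac d{dt}Q(a,b)\le\frac{2\omega\,(F(a)-F(b))}{z(a)z(b)}.\tag{8}$$

*Step 2: the path.* Define $b(t)$ for $t\in[0,1]$, starting from $b(0)=b_{k+1}$. As long as $F(b)>F(a_k)$, let $\dot b=\omega(t)V(b)$, where

$$\omega(t)\Big(\frac{1-t}{z_{k+1}}+\frac t{z_k}\Big)=\frac{s_k}{v_kz^*}.$$

Once $F(b)\le F(a_k)$, keep $b$ fixed. The path exists by (4), and its height is nondecreasing. Set $b_k=b(1)$.

By (8), $d(a_k,b(t))$ is nonincreasing. So (6) gives $d(a^*,b(t))\le d_{k+1}+2\ell'$. Using $\cosh A-\cosh B\le(A-B)\sinh A$, we obtain

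$$Q(a^*,b(t))-Q(a_{k+1},b(t))\le\gamma:=2\ell'\theta_k\sinh(d_{k+1}+2\ell').\tag{9}$$

*Step 3: interpolation.* Let $I(t)=(1-t)\,Q(a_{k+1},b(t))+t\,Q(a_k,b(t))$. While $b$ moves, combine (7), (8) and (9). The terms containing $F(b)-F(a_k)$ cancel by the choice of $\omega$, leaving

$$I'(t)\le\frac{s_k^2}{z^*z(b(t))}\Big(\frac{2(1-t)G_k}{1-t+tz_{k+1}/z_k}-1\Big)+\gamma.$$

The inner denominator is at least $1-h_k-\ell\theta_k\ge e^{-2h_k-2\ell\theta_k}$. Hence

$$I'(t)\le\frac{s_k^2}{z^*z(b(t))}\big(2(1-t)e^{g_k}-1\big)+\gamma.$$

This also holds while $b$ is fixed, by (7) and (9), because then $F(b)\le F(a_k)$.

Now integrate over $[0,1]$. Use $z(b(t))\ge z(b_{k+1})$ in the positive term and $z(b(t))\le z(b_k)$ in the negative term:

$$I(1)-I(0)\le\frac{s_k^2}{z^*z(b_{k+1})}\big(e^{g_k}-e^{-\zeta_k}\big)+\gamma\le\ell'^2e^{d_{k+1}}(2g_k+\zeta_k)+\gamma.$$

The last inequality uses $g_k\le1$ and $z(b_{k+1})\ge e^{-d_{k+1}}z_{k+1}$.

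*Step 4: back to distances.* Put $\bar d=\max(d_{k+1},\ell')$. We have shown that

$$2\cosh d_k-2\cosh\bar d\le\ell'^2e^{\bar d}(2g_k+\zeta_k)+2\ell'\theta_k\sinh(\bar d+2\ell').$$

By convexity, the left side is at least $2(d_k-\bar d)\sinh\bar d$. Divide by $2\sinh\bar d$ and use

$$\frac{e^{\bar d}}{2\sinh\bar d}\le1+\frac1{2\bar d}\le\frac1{\ell'},\qquad\frac{\sinh(\bar d+2\ell')}{\sinh\bar d}\le\frac{\sinh3\ell'}{\sinh\ell'}\le4.$$

This proves the lemma. ∎

*Proof of Theorem 2.* Start with $b_K=a_K$ and apply Lemma 3 for $k=K-1,\dots,0$. Then $b_0$ lies on the forward trajectory of $a_K$, and

$$d_0\le\ell'\Big(1+2\sum g_k+\sum\zeta_k+4\Theta\Big).$$

The sum $\sum\zeta_k=\log(z(b_0)/z_K)$ is at most $L+d_0$. By Lemma 2 and $L\le\Lambda$,

$$(1-\ell')\,d_0\le\ell'\big(1+2\ell+11\Lambda+(6+12\ell)\Theta\big).$$

Since $\Lambda\ge0$, $\ell\le1/10$ and $\ell'/(1-\ell')=\ell/(1-2\ell)\le5\ell/4$, this gives (2). ∎

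### A.3 Formal Proof of Theorem 3

**Upper bound.** Let $\mathcal B$ be the ball of radius $R$ in the hyperplane, and put $\Delta(a)=\operatorname{dist}(a,\mathcal B)/z(a)$. Since $m_k\in\mathcal B$ and the distance to $\mathcal B$ is convex, the exact step $a^*$ from $a_k$ satisfies $\Delta(a^*)\le\Delta(a_k)$. (Compare the attraction to the convex hull in [13].)

The function $\log\Delta$ is 2-Lipschitz for $d$, because $\operatorname{dist}(a,\mathcal B)\ge z(a)$. By (6), $\Delta(a_{k+1})\le e^{2\ell'\theta_k}\Delta(a_k)$.

Consider any $K\le\mathcal L/\ell+1$ such that $z_k>z_{\min}$ for all $k<K$. The hypothesis on the errors gives $\ell\Theta\le1/4$, so $\Delta(a_k)\le2|a_0|/z_{\max}$. Thus, for $k<K$,

$$\frac\ell{h_k}=\frac{r_k}{z_k}\le\Delta(a_k)+\frac{2R}{z_k}\le2\Big(\frac{|a_0|}{z_{\max}}+\frac R{z_{\min}}\Big).$$

Also $z_K\ge0.9\,z_{\min}$. Inequality (5), whose proof does not need $z_K\le z_0$, gives $\sum_{k<K}h_k\le1+\log(z_{\max}/z_{\min})$. Together these show that $K\ell\le\mathcal L$.

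In particular $K=\lfloor\mathcal L/\ell\rfloor+1$ is impossible, so the sampler stops within $\mathcal L/\ell$ steps. At the stopping step, $\varrho/z_K\le2(|a_0|+R)/z_{\min}$ and $9\ell\Theta\le\varepsilon/2$. Theorem 2 gives the claim.

**Lower bound.** Let $\mathbf e=(1,\dots,1,0)/\sqrt N$. For $a\in\mathbb H$ write $\xi=\langle a,\mathbf e\rangle$ and $\eta=|a-\xi\mathbf e|$. For $Y\in[\sqrt N/2,\sqrt N]$, let $p_Y$ be the probability measure proportional to

$$\delta_0+(8/Y)^{N+1}\,\delta_{Y\mathbf e}.$$

It is supported in $[-1,1]^N$. For this data,

$$m(a)=\alpha Y\mathbf e,\qquad\alpha=\frac\beta{1+\beta},\qquad\beta=\Big(\frac{8|a|}{Y|a-Y\mathbf e|}\Big)^{N+1}.$$

Let $S_Y$ be the slab $\{|\xi-Y|<24\}$. Throughout, $N$ is large.

*The second charge is invisible outside $S_Y$.* There $|a-Y\mathbf e|\ge24$, so $\beta^{1/(N+1)}\le8/Y+1/3\le1/2$. Consequently

$$\Big|n(a)-\frac a{|a|}\Big|\le\frac{2\beta Y}{|a|}=\frac{16\,\beta^{N/(N+1)}}{|a-Y\mathbf e|}\le2^{-N}.$$

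Let the oracle return $a/|a|$ outside $S_Y$ and $n(a)$ inside it.

*Every valid output lies in $S_Y$.* Let $o$ have height at most $1/4$ and lie on the backward trajectory of a point $b$ with $d(a_0,b)\le1/2$. Then $|b-a_0|\le0.65\,z_{\max}$ and $z(b)\ge0.6\,z_{\max}$. In particular $\xi(b)>Y-1$ and $\xi(b)/\eta(b)\ge\sqrt N/2$. Along the field line,

$$\frac{d\xi}{d\log z}=\xi-\alpha Y,\qquad\frac{d\eta}{d\log z}=\eta.$$

So $\xi/\eta$ increases as the line descends.

Suppose that the descending line reaches $\xi=Y-1$. At the first such point $\eta\le2$, so $|a-Y\mathbf e|\le3$ and $\beta\ge2^N$. Then $\xi-\alpha Y=(1-\alpha)Y-1<0$, so $\xi$ is strictly increasing along the descent. This is impossible at a first arrival from above. Hence $\xi(o)>Y-1$.

Suppose next that $\xi(o)\ge Y+24$. Then $\xi$ increases along the whole arc from $o$ up to $b$, so $\alpha\le2^{-N}$ on this arc. There

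$$\frac{d}{d\xi}\log\frac z\xi=\frac{\alpha Y}{\xi(\xi-\alpha Y)}\le\frac{2^{1-N}Y}{\xi^2}.$$

Integrating gives

$$z(o)\ge e^{-2^{1-N}}\,\xi(o)\,\frac{z(b)}{\xi(b)}\ge e^{-2^{1-N}}\frac{0.3\sqrt N}{\sqrt N+0.65}>\frac14,$$

a contradiction. So $o\in S_Y$.

*Counting.* Take $Y_j=\sqrt N/2+48j$ for $1\le j\le M=\lfloor\sqrt N/96\rfloor$. The slabs $S_{Y_j}$ are disjoint. Fix the randomness of the algorithm and run it with the answers $a/|a|$. Its queries and its output meet at most $K+1$ slabs.

For every other $j$, the run on $p_{Y_j}$ is identical and the output is invalid. The success probability averaged over $j$ is therefore at most $(K+1)/M$. Hence $K\ge M/2-1\ge\sqrt N/200$. ∎

### A.4 Formal Proof of Theorem 4

Put $\tau=1/\sigma$ and $u=\tau x$. The ODE becomes $du/d\tau=m$. DDIM becomes $u_{k+1}=u_k+h\tau_k\hat m_k$, with $\tau_{k+1}=(1+h)\tau_k$. Let

$$U=|u_0|+R\tau_K,\qquad\mathcal E=h\sum_{k<K}\tau_k|e_k|,$$

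and note that $|u_k|\le|u_0|+R\tau_k$. The function

$$H(q,t)=\log\int e^{\langle q,y\rangle-t|y|^2/2}\,dp(y)$$

is convex. Its gradient at $P=(\tau u,\tau^2)$ is $(m,-S/2)$, where $S\in[0,R^2]$ is the conditional mean of $|y|^2$. Write $P_k,m_k,S_k$ for the values at the iterates, and $\delta f_k=f_{k+1}-f_k$ for increments. Define

$$B_k=H(P_{k+1})-H(P_k)-\langle\nabla H(P_k),\delta P_k\rangle\ge0.$$

*Step 1: the sum of the $B_k$.* We have

$$\delta P_k=h\big(\tau_ku_k+(1+h)\tau_k^2\hat m_k,\ (2+h)\tau_k^2\big).$$

Convexity gives $B_k\le\langle\nabla H(P_{k+1})-\nabla H(P_k),\delta P_k\rangle$. Also $2\langle\delta m_k,m_k+e_k\rangle\le\delta(|m|^2)_k+|e_k|^2$. Therefore

$$\frac{B_k}h\le\langle\delta m_k,\tau_ku_k\rangle+\frac{1+h}2\tau_k^2\big(\delta(|m|^2)_k+|e_k|^2\big)-\frac{2+h}2\tau_k^2\,\delta S_k.$$

Summation by parts gives, for any sequences $f$ and $\phi$,

$$\Big|\sum\langle\delta f_k,\phi_k\rangle\Big|\le2\max|f_k|\,\Big(|\phi_0|+\sum|\delta\phi_k|\Big).$$

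The last bracket is at most $\tau_KU$ for $\phi_k=\tau_ku_k$, and at most $\tau_K^2$ for $\phi_k=\tau_k^2$. Since $R\tau_K\le U$ and $h\le1$, we obtain

$$2h\sum_{k<K}B_k\le14h^2U^2+2\mathcal E^2.\tag{10}$$

*Step 2: comparison with the exact solution.* Let $u(\tau)$ solve the ODE with $u(\tau_K)=u_K$, and let $m(\tau)$ and $P(\tau)$ be the values along it. On $[\tau_k,\tau_{k+1}]$ put

$$\nu=u_k-\tau_k\hat m_k,\qquad\hat u(\tau)=\nu+\tau\hat m_k,\qquad w=\hat u-u.$$

Then $\hat u$ interpolates the iterates, and $|\nu|\le2U$.

Choose $\lambda\in[0,1]$ with $\tau^2=(1-\lambda)\tau_k^2+\lambda\tau_{k+1}^2$, and put $\bar\tau=(1-\lambda)\tau_k+\lambda\tau_{k+1}$. Since $\tau^2-\bar\tau^2=\lambda(1-\lambda)h^2\tau_k^2$, we have $0\le1-\bar\tau/\tau\le h^2/8$. The point

$$\bar P=(1-\lambda)P_k+\lambda P_{k+1}=(\bar q,\tau^2),\qquad\bar q=\bar\tau\nu+\tau^2\hat m_k,$$

has the same last coordinate as $P(\tau)$. By convexity,

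$$\langle m(\tau),\bar q-\tau u\rangle\le H(\bar P)-H(P(\tau))\le\langle m_k,\bar q-\tau u\rangle+\lambda B_k.$$

The second inequality bounds $H(\bar P)$ above by the chord from $P_k$ to $P_{k+1}$, and $H(P(\tau))$ below by the tangent plane at $P_k$. Since $|\hat u-\bar q/\tau|\le h^2U/4$, it follows that

$$-\frac d{d\tau}|w|^2=2\langle w,m(\tau)-m_k-e_k\rangle\le\frac{2B_k}{\tau_k}+h^2RU+2|e_k||w|.$$

Integrate down from $\tau_K$, where $w=0$, and use (10). For $W=\max|w|$ this gives $W^2\le15h^2U^2+2\mathcal E^2+2\mathcal EW$. Hence $W\le4hU+3\mathcal E$. ∎

### A.5 Proof of Proposition 1

(a) Let $b$ be the point given by Theorem 2, and let $\Phi$ be the backward flow map with $\Phi(b)=a_K$. Move along the geodesic from $b$ to $a_0$, on which $z\le e^\varepsilon z_0$.

While the image under $\Phi$ stays within $3J\varepsilon$ of $a_K$, Theorem 1(b) bounds the hyperbolic norm of $D\Phi$ by $Je^{(N+1)(\varepsilon+3J\varepsilon)}\le eJ$. The image then has length at most $eJ\varepsilon<3J\varepsilon$, so it never leaves that compact ball. Because $\Phi$ is the inverse of a diffeomorphism defined on all of $\mathbb H$, the image can be continued until the geodesic reaches $a_0$. Thus $d(\Phi(a_0),a_K)\le3J\varepsilon$.

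(b) For a single charge at the origin and $w\perp a$, the lower bound is an equality.

For the upper bound take $p=\frac12(\delta_{R\mathbf e_1}+\delta_{-R\mathbf e_1})$. The $z$-axis is a field line, and $D\mathbf E$ is diagonal on it. A perturbation $w$ in the direction $\mathbf e_1$ satisfies

$$\frac{d\log|w|}{d\log z}=1-\frac{(N+1)R^2}{R^2+z^2}.$$

From $a$ to $b$ it is therefore stretched by

$$\Big(\frac{z(a)}{z(b)}\Big)^N\Big(\frac{R^2+z(b)^2}{R^2+z(a)^2}\Big)^{(N+1)/2},$$

which tends to the upper bound as $R\to\infty$.

(c) Here $m(x,\sigma)=R\tanh(Rx_1/\sigma^2)\,\mathbf e_1$. Linearizing at $x=0$ gives $d\log|w|/d\log\sigma=1-R^2/\sigma^2$, and integration gives the stated factor. ∎

## B Limitations and Future Directions

Backward error is measured in latent space. We do not prove that $\tilde O(\sqrt N)$ steps give small total variation or Wasserstein error in data space for arbitrary data. The estimation errors are those at the visited points, and a small average training loss does not by itself control them. The constants are too large to certify the step counts used in practice.

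The lower bound and the separation in Section 4.3 concern worst-case latents. They do not show that a trained PFGM outperforms a trained diffusion model on average.

Two questions remain open. The error bound (2) is logarithmic in $1/z_{\min}$, but the step count in Theorem 3(a) is roughly linear in it, and we do not know whether this improves for most latents. Theorem 2 also uses steps of constant hyperbolic length, and we do not know whether the same bound holds for the fixed grid in $\log z$ used in [1].
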